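# Two collocation points per element suffice: unconditional stability of the hybrid FEM-PINN method with smooth splines of any degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The collocation version of the hybrid FEM-PINN method expands the solution of an evolution equation in splines in time and minimizes the residual at finitely many instants. We ask how few instants make this loss reliable. For $C^{p-1}$ splines of any degree $p\ge2$, the answer is two per element. The loss then bounds the solution for every contraction semigroup on a Hilbert space, with a constant independent of the operator, the step size and the final time. This holds on uniform meshes, and on all quasi-uniform meshes once $p-1$ points are added to the first element. We also determine the admissible points. A pair $0<s_1<s_2<1$ fails if and only if $p$ is odd, $s_2<1/2$, and the Bernoulli polynomial $B_p$ takes the same value at both points. In particular, two Gauss points always work. An error estimate for semilinear equations follows.

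## 1 Introduction

The hybrid FEM-PINN method of Feng, Shangguan, Tang and Wan [1] approximates an evolution equation by $\sum_i\omega_i(\boldsymbol x;\theta)\phi_i(t)$, where the $\phi_i$ are finite element functions and the $\omega_i$ are outputs of a neural network. Its collocation version with cubic splines performs well in their experiments, but its analysis is left open. They remark that there should be at least as many collocation points as basis functions.

Maximally smooth splines have one degree of freedom per element, so two points per element meet this count however high the degree is. Is meeting the count enough for stability? There is reason to doubt it. The residual is a polynomial of degree $p$ on each element, and it lies in a space containing functions that vanish at all the points and grow exponentially.

### 1.1 Related work

**Spline collocation for initial value problems:** Collocation with continuous elements of degree $p$ at $p$ Gauss points is classical and A-stable [2,3]. Loscalzo and Talbot [4] showed that collocation at the knots with $C^{p-1}$ splines diverges for $p\ge4$; see also [5]. Mazzia, Sestini and Trigiante [6] recover stability by moving some of the auxiliary conditions to the final time. We use no terminal conditions.

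**Least-squares collocation:** Oversampled spline collocation has been studied for elliptic problems [7,8] and boundary integral equations [9]. In particular, [7] uses about two points per element and direction. We know of no stability theorem for evolution equations in which the number of points per element is independent of the degree and the constant is independent of the operator.

**Time-discrete PINNs:** The closest analysis of a neural loss is that of Akrivis, Makridakis and Smaragdakis [10]. They treat linear parabolic equations with Runge–Kutta losses, which use $p$ points per step for degree $p$.

**Smooth splines in time:** The space-time stability results in [11,12,13] use exact time integrals, so the question of sampling does not arise there.

### 1.2 Our contribution

- We characterize the pairs of points that give unconditional stability, for every degree and on all quasi-uniform meshes (Theorem 1).
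- We show that the samples control the whole residual, in every Banach space, exactly when $B_p(s_1)\ne B_p(s_2)$.
- We bound the error of any trained network by its collocation loss (Theorem 2).

The mechanism is that each mode missed by the samples follows an implicit Euler scheme with positive steps whenever it dominates the other modes.

Section 2 fixes the setting. Section 3 analyzes these modes and states the theorems, Section 4 gives examples, and Section 5 concludes. Theorem 1 is proved in Appendix A.

## 2 Preliminaries

### 2.1 Evolution equations and splines in time

Let $-A$ generate a contraction semigroup on a Banach space $X$. Then
$$\theta\|d\|\le\|\theta d+Ad\|\qquad(\theta>0,\ d\in\operatorname{dom}A).\tag{1}$$
For a Lipschitz map $\mathcal F:X\to X$, we consider
$$u'+Au+\mathcal F(u)=f\ \text{ on }[0,T],\qquad u(0)=u_0.\tag{2}$$

Take $0=t_0<\dots<t_n=T$, and put $I_j=[t_{j-1},t_j]$ and $h_j=|I_j|$. We assume $h:=\max h_j\le\sigma\min h_j$. For $p\ge2$, let $\mathcal U$ consist of the sums $\sum_i\omega_i\phi_i(t)$, where $\omega_i\in\operatorname{dom}A$ and the $\phi_i$ are the $n+p$ B-splines of degree $p$ and class $C^{p-1}$. Every smooth network ansatz with built-in boundary conditions belongs to $\mathcal U$.

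When $X$ is a complex Hilbert space, we use the functional calculus of Sz.-Nagy and Foias [14]. On bounded continuous functions on $\{\operatorname{Re}x\ge0\}$ that are holomorphic inside, $\varphi\mapsto\varphi(A)$ is a homomorphism. It reproduces the semigroup and the resolvent, and
$$\|\varphi(A)\|\le\sup|\varphi|.\tag{3}$$

### 2.2 Sign changes

For a nonzero real vector $w$, let $V^-(w)$ be the number of sign changes after zeros are deleted. Let $V^+(w)$ be the largest number obtainable by giving signs to the zeros. For $w'$ near $w$,
$$V^-(w)\le V^-(w')\le V^+(w')\le V^+(w).\tag{4}$$

For a polynomial $P$ of exact degree $d$, put $\mathbf P=(P,P',\dots,P^{(d)})$. The Budan–Fourier theorem [15] states that $P$ has at most $V^-(\mathbf P(\alpha))-V^+(\mathbf P(\beta))$ zeros in $(\alpha,\beta)$.

We also use Rolle's theorem: differentiating a piecewise polynomial lowers its number of sign changes by at most one. Jumps are counted as atoms of the derivative.

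### 2.3 Bernoulli polynomials and exponential splines

For odd $p\ge3$, the Bernoulli polynomial $B_p$ vanishes at $0$ and is odd about $1/2$. Moreover, $(-1)^{(p+1)/2}B_p>0$ on $(0,1/2)$.

Let $Q$ be the cardinal B-spline of degree $p$ on $[0,p+1]$. Schoenberg's exponential spline [16] is $\Phi_\mu(t)=\sum_{j\in\mathbb Z}e^{\mu j}Q(t-j)$. The periodic function $e^{-\mu t}\Phi_\mu$ has Fourier coefficients $\big((1-e^{-\mu})/(\mu+2\pi il)\big)^{p+1}$. Since $B_p(\{t\})=-p!\sum_{l\neq0}(2\pi il)^{-p}e^{2\pi ilt}$, we have, uniformly in $t$ as $\mu\to0$,
$$e^{-\mu t}\Phi_\mu(t)\to1,\qquad \frac{\Phi_\mu'(t)}{\Phi_\mu(t)}=\mu-\frac{\mu^{p+1}}{p!}B_p(\{t\})+O(|\mu|^{p+2}).\tag{5}$$

## 3 Methodology

### 3.1 A two-point collocation loss

Fix $0<s_1<s_2<1$ and auxiliary points $s_3,\dots,s_{p+1}\in(0,1)$, with all $p+1$ points distinct. Put
$$S_t=\{t_{j-1}+h_js_k:\ 1\le j\le n,\ k=1,2\},\qquad S_t^+=S_t\cup\{h_1s_k:\ 3\le k\le p+1\}.$$
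For $S=S_t$ or $S_t^+$, let $\|r\|_S=h\sum_{s\in S}\|r(s)\|$. Up to weights, the collocation loss of [1] is
$$\mathcal L_S(v)=\|v(0)-u_0\|^2+h\sum_{s\in S}\|(v'+Av+\mathcal F(v)-f)(s)\|^2 .$$
One point per element would not do, since it gives $n+1$ conditions for $n+p$ coefficients.

**Definition.** The pair $(s_1,s_2)$ is *neutral* if $B_p(s_1)=B_p(s_2)$. It is *exceptional* if, in addition, $p$ is odd and $s_2<1/2$.

Unless stated otherwise, positive constants $c,C$, and those implied by $\lesssim$ and $O$, depend only on $p$, $\sigma$ and the $s_k$.

### 3.2 Error analysis

Let $\mathcal M$ be the set of meshes $(t_j)_{j\in\mathbb Z}$ with $t_0=0$ and steps in $[1/\sigma,1]$. It is compact in the product topology. For such a mesh, let $Z$ be the space of real $C^{p-2}$ piecewise polynomials of degree at most $p$ that vanish at both collocation points of every element. Write
$$D_j\rho=(\rho,\dots,\rho^{(p-2)})(t_j),\quad i_j=V^-(D_j\rho),\quad q_j=\rho^{(p)}|_{I_j},\quad J_j=\rho^{(p-1)}(t_j+)-\rho^{(p-1)}(t_j-).$$
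By Hermite interpolation, each $D_j:Z\to\mathbb R^{p-1}$ is an isomorphism, and $D_jD_0^{-1}$ depends continuously on the mesh.

#### 3.2.1 The modes missed by the samples

**Lemma 1.** *Let $0\ne\rho\in Z$.*

1. *$i_j\le i_{j-1}$, with strict inequality if $q_j=0$.*
2. *If $i_j=i_{j-1}$, then $V^+(D_j\rho)=i_j$ and $(-1)^{i_j}\rho(t_j)q_j>0$.*
3. *If $i_{j+1}=i_j=i_{j-1}$, then $q_jq_{j+1}>0>q_jJ_j$.*

*Proof.* Let $P=\rho|_{I_j}$. It has two interior zeros, so $V^+(\mathbf P(t_j))\le V^-(\mathbf P(t_{j-1}))-2$. If $\deg P<p$, the right side is at most $i_{j-1}-1$ and the left side is at least $i_j$. If $\deg P=p$, then
$$i_j\le V^+(D_j\rho)\le V^+(\mathbf P(t_j))\le V^-(\mathbf P(t_{j-1}))-2\le i_{j-1}.$$
This proves part 1.

Suppose equality holds throughout. By the first equality, both end entries of $D_j\rho$ are nonzero. By the second, $P^{(p-2)},P^{(p-1)},P^{(p)}$ have the same strict sign at $t_j$. This gives part 2. By the last equality, $P^{(p-1)}(t_{j-1})$ is strictly opposite in sign both to $q_j$ and to the last nonzero entry of $D_{j-1}\rho$. Applying these facts on $I_j$ and $I_{j+1}$ gives part 3. ∎

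On uniform meshes, the modes constructed next are the eigensplines of cardinal interpolation [16,17]. For general meshes we adapt the idea of Floquet bundles from [18].

**Lemma 2.** *For each mesh in $\mathcal M$ and each $a\in\{0,\dots,p-2\}$, there is exactly one $\rho_a\in Z$ with $q_0=1$ and $i_j=a$ for all $j$. These modes form a basis of $Z$, depend continuously on the mesh, and satisfy $q_j^a:=q_j(\rho_a)>0$. Put*
$$z_j^a=q_{j+1}^a/q_j^a,\qquad \kappa_j^a=-J_j(\rho_a)/q_j^a,\qquad \psi_j^a=\rho_a/q_j^a.$$
*Then*
$$z_j^a,\ \kappa_j^a,\ (-1)^a\psi_j^a(t_j)\in[c,C],\qquad z_j^a-z_j^{a+1}\ge c,\tag{6}$$
*and the matrix with columns $D_{j-1}\psi_j^a$ and its inverse are bounded by $C$.*

*Proof.* **Existence.** Consider a mesh together with two complete flags
$$Z_0^-\subset\dots\subset Z^-_{p-2}=Z,\qquad Z=Z_0^+\supset\dots\supset Z^+_{p-2}.$$
Let $\mathcal K$ be the set of such triples for which $i_j\le a$ on $Z_a^-\setminus0$ and $i_j\ge a$ on $Z_a^+\setminus0$, for all $j$ and $a$. We identify $Z$ with $\mathbb R^{p-1}$ by $D_0$.

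The sequence $i_j$ is nonincreasing and eventually constant. By Lemma 1(2), therefore, $i_j\ge a$ for all $j$ if and only if $V^+(D_j\rho)\ge a$ for all $j$. So (4) shows that $\mathcal K$ is compact. It is also invariant under shifts of the mesh.

Every mesh carries such flags. Let $Z_a^{-,l}$ consist of the $\rho\in Z$ that vanish at the first $p-2-a$ auxiliary points of $I_{1-l}$. Let $Z_a^{+,l}$ consist of those that vanish at the first $a$ auxiliary points of $I_l$. By Budan–Fourier, $i_{1-l}\le a$ on the first space and $i_{l-1}\ge a$ on the second. By Lemma 1(1) and (4), every limit point of these flags as $l\to\infty$ lies in $\mathcal K$.

Since $Z_{a-1}^-\cap Z_a^+=0$, the space $Z_a^-\cap Z_a^+$ is a line that varies continuously on $\mathcal K$. These lines span $Z$. Let $\rho_a$ span the $a$th line, with $q_0=1$. Lemma 1 gives all the asserted signs. Compactness and shift invariance give all the asserted bounds except the last one in (6).

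**Ordering.** Put $w_j=q_j^a/q_j^{a+1}$ and $\chi_j=\rho_a-w_j\rho_{a+1}\in Z_{a+1}^-\cap Z_a^+$. Since $q_j(\chi_j)=0$, we have $i_l(\chi_j)=a+1$ for $l<j$ and $i_l(\chi_j)=a$ for $l\ge j$. By Lemma 1, $w_l-w_j$ has one strict sign for all $l>j$ and one strict sign for all $l<j$. In particular $w_{j+1}\neq w_j$, so $|\log(w_{j+1}/w_j)|\ge c$ by compactness.

Suppose $w_{j+1}<w_j$. For each $l>j$ we then have $w_j>w_l$, and hence $w_{l-1}>w_l$. Thus $w_l\to0$ and $D_j\chi_l\to D_j\rho_a$. This contradicts (4), because $V^-(D_j\chi_l)=a+1>V^+(D_j\rho_a)$. Hence $z_j^a/z_j^{a+1}=w_{j+1}/w_j\ge e^c$.

**Uniqueness.** Let $\rho=\sum c_b\rho_b\neq0$, and let $b$ be the smallest index present. By (6), $D_j\rho/q_j^b-c_bD_j\psi_j^b\to0$ as $j\to+\infty$. The vectors $D_j\psi_j^b$ stay in a compact subset of the open set $\{V^-=V^+=b\}$, so $i_j(\rho)=b$ for large $j$. Likewise, $i_j(\rho)$ equals the largest index present as $j\to-\infty$. So $i_j$ is constant only for multiples of a single $\rho_a$.

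The projection $\mathcal K\to\mathcal M$ is therefore a continuous bijection of compact Hausdorff spaces. This gives the continuous dependence. ∎

By uniqueness, on the unit mesh $\rho_a(t+1)=z_a\rho_a(t)$ with $z_0>\dots>z_{p-2}>0$, and $\kappa_j^a=\kappa_a$ is independent of $j$.

#### 3.2.2 A comparison principle for meshes

We next show that an irregular mesh cannot make a mode stationary unless it is already stationary on the uniform mesh. Put $\Lambda(\rho)=-(q_1-q_0)/J_0$, so that $\Lambda(\rho_a)=(z_0^a-1)/\kappa_0^a$.

**Lemma 3.** *If two meshes in $\mathcal M$ satisfy $t_j\le\tilde t_j$ for all $j$, then $\Lambda(\tilde\rho_a)\le\Lambda(\rho_a)$.*

*Proof.* Take $l\ge2$ and a nonzero $\rho\in Z_a^{-,l}\cap Z_a^{+,l}$. By the proof of Lemma 2, $\Lambda(\rho)\to\Lambda(\rho_a)$ as $l\to\infty$, so it suffices to compare these functions. Keep only the knots $t_j$ with $|j|<l$, and continue the two outer pieces to infinity. There are then $m=2l$ pieces and $M=2m+p-2$ prescribed zeros $x_1<\dots<x_M$.

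Consider any configuration of zeros and knots in this same order. The spline space has dimension $M+1$, so it contains a nonzero $\rho$ with these zeros. No piece vanishes identically, since its neighbors would then vanish too. By Rolle's theorem, the measure $\rho^{(p)}$ has at least $M-p=2m-2$ sign changes. It consists of $m$ constant densities and $m-1$ atoms, so these alternate strictly. We may therefore assume that all $q_j>0$ and all $J_j<0$.

It follows that $\rho$ is unique up to scale, and that $\Lambda$ is continuous in the configuration. Moreover, $\rho$ changes sign at each $x_i$ and has no other zero, since otherwise $\rho^{(p)}$ would have one more sign change.

By continuity, and by subdividing the segment between the two configurations, we may assume
$$x_1<\tilde x_1<\dots<x_M<\tilde x_M,\qquad t_j<\tilde t_j<t_{j+1}\ \ (j\ne0),\qquad \tilde t_0=t_0.$$
Put $g=\tilde\rho-(\tilde J_0/J_0)\rho$. Let $\iota=1$ if $g^{(p)}>0$ near $+\infty$, and $\iota=0$ otherwise. The values $g(x_i)=\tilde\rho(x_i)$ alternate in sign, and $g(x_M)<0$. Hence $g$ has at least $M-1+\iota$ sign changes, and $g^{(p)}$ has at least $2m-3+\iota$.

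On the other hand, $g^{(p)}$ has $2m-4$ alternating atoms: a positive one at $t_j$ and a negative one at $\tilde t_j$, for each $j\ne0$. Its density is constant between consecutive atoms, except for a jump $|\tilde J_0|(\Lambda(\tilde\rho)-\Lambda(\rho))$ at $t_0$. The atom before $t_0$ is negative and the one after it is positive.

If this jump were nonnegative, each of the $2m-5$ gaps between atoms would contribute exactly one sign change. The left end contributes at most one, and the right end contributes $\iota$. The total would be at most $2m-4+\iota$, a contradiction. ∎

**Lemma 4.** *If $z_a\ne1$, there are $L_0$ and $c$ such that, on every mesh in $\mathcal M$, any $L_0$ consecutive indices include a $j$ with $|z_j^a-1|\ge c$. If $z_a=1$, the pair is neutral, and on the unit mesh $\rho_a=(B_p(\{t\})-B_p(s_1))/p!$.*

*Proof.* If no such $L_0,c$ exist, compactness gives a mesh with $z_j^a=1$ for all $j$. Let $k$ minimize $t_k+\varepsilon k^2$, and put $\bar h=-2\varepsilon k$. Then
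$$t_{k+j}-t_k\ge j\bar h-\varepsilon j^2\quad\text{for all }j.$$
Taking $j=\pm1$ gives $1/\sigma-\varepsilon\le\bar h\le1+\varepsilon$. As $\varepsilon\to0$, a subsequence of the shifted meshes converges to a mesh with $\Lambda(\rho_a)=0$ that lies to the right of a uniform mesh in $\mathcal M$. Lemma 3 gives $z_a\ge1$. Maximizing $t_k-\varepsilon k^2$ instead gives $z_a\le1$. So $z_a=1$.

If $z_a=1$, then on $[0,1]$ the polynomial $\rho_a-B_p/p!$ has degree less than $p$, and its derivatives of orders $0,\dots,p-2$ agree at $0$ and $1$. It is therefore constant. ∎

#### 3.2.3 Stability and error estimates

**Theorem 1.** *Let $p\ge2$, $v\in\mathcal U$ and $r=v'+Av$. The constant $C$ below is independent of $X$, $A$, $T$, $n$ and $v$.*

*(a) If $X$ is a Hilbert space and the pair is not exceptional, then*
$$\max_{[0,T]}\|v\|\le\|v(0)\|+C\|r\|_{S_t^+}.\tag{7}$$

*(b) If the pair is not neutral, then (7) holds in every Banach space, and*
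$$\int_0^T\|r\|\,dt\le C\|r\|_{S_t^+}.\tag{8}$$

*(c) Suppose the mesh is uniform and $n\ge p$. Under the hypotheses of (a) or (b),*
$$\max_{[0,T]}\|v\|\le C\big(\|v(0)\|+\|r\|_{S_t}\big).\tag{9}$$

*(d) For an exceptional pair, (7) and (9) fail for every $C$. For a neutral pair, (8) fails for every $C$. These failures occur already for $X=\mathbb C$, $T=1$ and uniform meshes.*

The proof is in Appendix A. The condition $n\ge p$ in (c) is exactly the count $|S_t|\ge n+p$ of [1].

**Theorem 2.** *Assume the hypotheses of Theorem 1(a) or (b), and let $n\ge p$. Take $S=S_t^+$, or $S=S_t$ if the mesh is uniform. Let the solution of (2) lie in $C^{p+1}([0,T];X)\cap C^p([0,T];\operatorname{dom}A)$. If $h\operatorname{Lip}(\mathcal F)\le c$, then every $v\in\mathcal U$ satisfies*
$$\max_{[0,T]}\|u-v\|\le C'\big(\mathcal L_S(v)^{1/2}+h^p\big),\qquad\text{and}\qquad \inf_{\mathcal U}\mathcal L_S\le C'h^{2p}.$$
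*Here $C'$ depends also on $T$, $\operatorname{Lip}(\mathcal F)$ and the norms of $u$.*

*Proof.* A standard local quasi-interpolant $\Pi$ [15] approximates $u$, $u'$ and $Au$ uniformly to order $h^p$. Hence $\mathcal L_S(\Pi u)\le C'h^{2p}$.

Put $E_j=\max_{[0,t_j]}\|v-\Pi u\|$. For $j\ge p$, Theorem 1 on $[0,t_j]$ and the Cauchy–Schwarz inequality give
$$E_j\le C'\big(\mathcal L_S(v)^{1/2}+h^p\big)+Ch\operatorname{Lip}(\mathcal F)\sum_{i\le j}E_i .$$
Since $E_i\le E_p$ for $i\le p$, the discrete Gronwall lemma applies. ∎

## 4 Examples

The following examples are exact calculations; no training is involved.

### 4.1 Gauss points

Every Gauss rule with at least two points contains a pair with $s_2>1/2$, and additional points only increase the loss. Theorem 1(a) therefore covers all these rules in every degree, for heat, convection and Schrödinger equations alike. Theorem 2 covers the Allen–Cahn equation once its nonlinearity is truncated outside the range of the solution.

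For odd $p$, a symmetric pair is not neutral, so convection is also stable in the maximum norm. This fails for the Crank–Nicolson scheme [19].

### 4.2 Cubic splines

For $p=3$ and two Gauss points on the unit mesh,
$$D_j\rho=\begin{pmatrix}7&1\\48&7\end{pmatrix}D_{j-1}\rho,\qquad z_0=7+4\sqrt3,\quad z_1=7-4\sqrt3.$$
One mode missed by the samples thus grows by a factor of about $14$ per element. It equals $v'+\lambda v$ for a cubic spline $v$ only if $\lambda=-3\sqrt3/2$, a value that (1) excludes.

Since $B_3(1/7)=B_3(2/7)=15/343$, the pair $(1/7,2/7)$ is exceptional and gives an unstable loss. Its mirror image $(5/7,6/7)$ is unconditionally stable.

## 5 Conclusion

Apart from one explicit curve of pairs in each odd degree, two collocation points per element make the hybrid FEM-PINN loss unconditionally stable for maximally smooth splines.

The analysis has limits. Spatial norms are exact, so spatial sampling and optimization errors are not treated. The constants come from compactness, and their growth in $p$ is not estimated. We prove order $p$, whereas the experiments in [1] suggest order four for cubic splines. We also leave open splines of intermediate smoothness, and whether the $p-1$ starting points can be dropped on nonuniform meshes.

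## Appendix A. Proof of Theorem 1

The estimates are invariant under rescaling time. We take $h=1$, extend the mesh to an element of $\mathcal M$, and put $\mathcal E=\|r\|_{S_t^+}$.

**Expansion of the residual.** The function $r$ is a $C^{p-2}$ piecewise polynomial of degree at most $p$. Let $\pi_j$ be its linear interpolant at the two collocation points of $I_j$. Then
$$r=\pi_j+\sum_a\psi_j^a\,y_j^a\quad\text{on }I_j,\qquad y_j^a\in X.$$
Since $I_1$ contains $p+1$ points of $S_t^+$, we have $\|y_1^a\|\lesssim\mathcal E$.

For $1\le j<n$, let $\eta_j$ be the sum of $\|r\|$ over the four collocation points of $I_j\cup I_{j+1}$. Thus $\sum\eta_j\le2\mathcal E$. Matching derivatives at $t_j$ and using Lemma 2 gives
$$y_{j+1}^a=z_j^ay_j^a+O(\eta_j).\tag{10}$$
Let $d_j\in\operatorname{dom}A$ be the jump of $v^{(p)}$ at $t_j$. The jumps of $r^{(p-1)}$ and $r^{(p)}$ there are $d_j$ and $Ad_j$, so
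$$d_j=-\sum_a\kappa_j^ay_j^a+O(\eta_j),\qquad Ad_j=\sum_a(z_j^a-1)y_j^a+O(\eta_j).\tag{11}$$
For a single mode with $\eta_j=0$, these relations say $(I+(\kappa_j/z_j)A)y_{j+1}=y_j$. This is the implicit Euler step mentioned in Section 1.2.

**Bounded variation of the amplitudes.** We claim that, for each $a$,
$$\max_j\|y_j^a\|+\sum_{j<n}|z_j^a-1|\,\|y_j^a\|+\sum_{j<n}\|y_{j+1}^a-y_j^a\|\lesssim\mathcal E.\tag{12}$$
Put $Y_j^a=\|y_j^a\|$, $|Y_j|=\sum_aY_j^a$ and $m_j=|Y_j|-\max_aY_j^a$. Let $b$ attain the maximum.

If $z_j^b>1$, apply (1) to $d_j$ with $\theta=(z_j^b-1)/\kappa_j^b\le C$. By (11), the terms in $y_j^b$ cancel in $\theta d_j+Ad_j$, while $\theta d_j=-(z_j^b-1)y_j^b+O(m_j+\eta_j)$. The other amplitudes are at most $m_j$. So in all cases
$$\sum_a(z_j^a-1)^+\,Y_j^a\le C_1(m_j+\eta_j).\tag{13}$$

To sum the $m_j$, we use the covariance identity of selection theory [20]. Let $\bar a(Y)=\sum_a aY^a/|Y|$, write $zY$ for the componentwise product, and suppress $j$. For $Y\neq0$, (6) gives
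$$\bar a(Y)-\bar a(zY)=\frac{\sum_{a<a'}(a'-a)(z^a-z^{a'})Y^aY^{a'}}{|Y|\,|zY|}\ge c_1\frac{m}{|Y|}.$$
Set $\Psi(Y)=|Y|e^{\vartheta\bar a(Y)}$ with $\vartheta=(C_1+1)/c_1$, and $\Psi(0)=0$. This function is homogeneous of degree one and Lipschitz on the nonnegative orthant, and $\Psi(Y)\ge|Y|$. By (13),
$$\Psi(zY)\le\Psi(Y)e^{-m/|Y|}+C\eta\le\Psi(Y)-m/2+C\eta.$$
Together with (10), this gives $\Psi(Y_{j+1})\le\Psi(Y_j)-m_j/2+C\eta_j$. Hence $\max_j|Y_j|+\sum_jm_j\lesssim\mathcal E$.

By (13), the positive parts of $(z_j^a-1)Y_j^a$ have sum $O(\mathcal E)$. So do the negative parts, because (10) gives $\sum_{j<n}(z_j^a-1)Y_j^a=Y_n^a-Y_1^a+O(\mathcal E)$. One more use of (10) proves (12).

**Proof of (b).** Suppose $z_a\ne1$. For $j\le n-L_0$, Lemma 4 gives an index $l\in[j,j+L_0)$ with
$$\|y_j^a\|\le c^{-1}|z_l^a-1|\,\|y_l^a\|+\sum_{j\le i<l}\|y_{i+1}^a-y_i^a\|.$$
Summing, and using the maximum in (12) for the last $L_0$ indices, we obtain
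$$\sum_j\|y_j^a\|\lesssim\mathcal E\qquad\text{whenever }z_a\ne1.\tag{14}$$
If no $z_a$ equals $1$, this proves (8), and Duhamel's formula gives (7). By Lemma 4, this is the case for every pair that is not neutral.

**Proof of (a): reduction to a one-step scheme.** It remains to treat the case where $z_a=1$ for one, necessarily unique, index $a$. We drop the superscript $a$ and complexify $X$ if needed. For sequences, write $x_j\equiv x_j'$ if $\sum_j\|x_j-x_j'\|\lesssim\mathcal E$. Put $R=(I+A)^{-1}$ and $G=I-R=AR$.

By (14), $r^{(l)}\equiv\psi_j^{(l)}y_j$ in the maximum norm on $I_j$, for each $l\le p$. By (11), (12) and (14), $d_j\equiv-\kappa_jy_j$ and $Ad_j\equiv0$. Since $Gd_j=RAd_j$, we get $Gy_j\equiv0$.

On each element, $Rr^{(l)}=Rv^{(l+1)}+Gv^{(l)}$. Telescoping gives
$$G^{p+1}v=\sum_{l=0}^p(-1)^lG^{p-l}R^{l+1}r^{(l)}.$$
Every term with $l<p$ contains a factor $G$, and $R^{p+1}y_j\equiv y_j$. Therefore
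$$G^{p+1}v(t_{j-1})\equiv(-1)^py_j,\qquad G^{p+2}v(t_{j-1})\equiv0.\tag{15}$$

Group the elements into blocks of $L$, where $L$ will be fixed in terms of $p$, $\sigma$ and the $s_k$. The constants in $\equiv$ may depend on $L$. For each complete block, put
$$U_i=v(t_{iL}),\qquad\tau_i=t_{(i+1)L}-t_{iL},\qquad\beta_i=\sum_{j=iL+1}^{(i+1)L}\int_{I_j}\psi_j\,dt .$$
Splitting $y=Gy+Ry$ shows that $\|(e^{-\tau A}-I)y\|\le(2+\tau)\|Gy\|$. Duhamel's formula, (12) and (15) now yield
$$U_{i+1}\equiv e^{-\tau_iA}U_i+\beta_iy_{iL+1}\equiv\big(e^{-\tau_iA}+(-1)^p\beta_iG^{p+1}\big)U_i.\tag{16}$$
Put $b_i=(-1)^p\beta_i\tau_i^{-p-1}$. Then $|b_i|\le CL^{-p}$, with $C$ independent of $L$.

Call $b$ *attainable* if some rational function $F$ satisfies
$$|F|\le1\ \text{ on }\{\operatorname{Re}x\ge0\},\qquad F(x)=e^{-x}+bx^{p+1}+O(x^{p+2}).\tag{17}$$
Suppose each nonzero $b_i$ has the sign of one of finitely many fixed attainable numbers. For large $L$, a convex combination $F_i$ of $e^{-x}$ and the corresponding $F$ then satisfies (17) with $b=b_i$. With $g(x)=x/(1+x)$, the functions
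$$\frac{F_i(\tau_ix)-e^{-\tau_ix}-(-1)^p\beta_ig(x)^{p+1}}{g(x)^{p+2}}$$
are holomorphic and uniformly bounded on the closed right half-plane. By (3), (15) and (16),
$$U_{i+1}\equiv F_i(\tau_iA)U_i,\qquad \|F_i(\tau_iA)\|\le1 .$$
Thus $\|U_i\|\le\|v(0)\|+C\mathcal E$. By (12), $\max\|r\|\lesssim\mathcal E$, so Duhamel's formula over at most $L$ further elements gives (7). It remains to verify the supposition about signs.

**Proof of (a): signs for even $p$.** For $\theta\ge0$, let
$$T_\theta(x)=\cfrac1{2/x+\cfrac1{6/x+\dots+\cfrac1{(2p-2)/x+\theta x}}},$$
where the partial denominators are $(4k-2)/x$ for $k=1,\dots,p/2$. This function has positive real part for $\operatorname{Re}x>0$.

Lambert's continued fraction for $\tanh(x/2)$ has the same form, with $\theta x$ replaced by $x/(2p+2)+O(x^3)$. Hence
$$T_\theta(x)-\tanh(x/2)=\gamma_p\Big(\theta-\frac1{2p+2}\Big)x^{p+1}+O(x^{p+3}),\qquad \gamma_p\ne0.$$
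Taking $F=(1-T_\theta)/(1+T_\theta)$ with $\theta=0$ and $\theta=1$ gives attainable numbers of both signs.

**Proof of (a): signs for odd $p$.** Let $\nu=(p+1)/2$. The Padé approximant of $e^{-x}$ of type $(\nu-1,\nu)$ has order exactly $p$ and is bounded by one on the right half-plane [3]. Expanding its modulus on the imaginary axis shows that its constant $b$ satisfies $(-1)^\nu b<0$. We therefore need $(-1)^\nu\beta_i\ge0$.

The pair is neutral but not exceptional, so $s_1>1/2$. On the unit mesh, Lemma 4 gives $\rho_a(0)=-B_p(s_1)/p!$, which has sign $(-1)^\nu$. Hence $(-1)^a=(-1)^\nu$ by (6).

On each element, $\rho\rho^{(p)}$ is the derivative of $\frac12\sum_{l=0}^{p-1}(-1)^l\rho^{(l)}\rho^{(p-1-l)}$, and this function jumps by $\rho(t_j)J_j$ at $t_j$. Suppose $z_j=1$ at all $L-1$ interior knots of a block, and normalize $q_j=1$ on that block. Integration gives
$$\beta_i=\sum_j\kappa_j\psi_j(t_j)+O(1),$$
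where the sum runs over these knots and the $O(1)$ is independent of $L$. By (6), $(-1)^\nu\beta_i>0$ once $L$ is large.

Fix $L$ large enough for this and for the preceding step. By compactness, every block with $(-1)^\nu\beta_i\le0$ has an interior knot with $|z_j-1|\ge c$. As in the proof of (14), the sum of $\|y_{iL+1}\|$ over these blocks is $O(\mathcal E)$. We may therefore replace their $\beta_i$ by $0$ in (16). This completes the proof of (a).

**Proof of (c).** It suffices to show that $\max_{I_1}\|r\|\lesssim\|v(0)\|+\|r\|_{S_t}$. We work on $[0,p]$, where a spline has $2p$ coefficients. Let $W(\zeta)$ be the $(2p+1)\times2p$ matrix that maps the coefficients of a scalar spline $w$ to
$$w(0),\qquad \zeta w'(s)+(1-\zeta)w(s)\quad(s\in S_t\cap[0,p]).$$
We claim that $W(\zeta)$ is injective for every $\zeta\in\mathbb C$. Let $w$ be in its kernel.

If $\zeta=0$, then $w=\sum c_a\rho_a$ and $J_j(w)=0$ for $1\le j<p$. This is a Vandermonde system in the distinct positive numbers $z_a$, so $w=0$.

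If $\zeta\ne0$, put $\lambda=(1-\zeta)/\zeta$. Then $\rho:=w'+\lambda w=\sum c_a\rho_a$. If $\lambda=0$, all $q_j(\rho)$ vanish. The same argument gives $\rho=0$, and so $w=0$.

Now let $\lambda\ne0$. The jump relations $q_{j+1}(\rho)-q_j(\rho)=\lambda J_j(\rho)$ give $c_a(z_a-1+\lambda\kappa_a)=0$ for every $a$. Moreover $w=\sum c_aw_a$, where on each element
$$w_a=\sum_{l=0}^p(-1)^l\lambda^{-l-1}\rho_a^{(l)}.$$
If $c_a\ne0$, the relation $z_a-1+\lambda\kappa_a=0$ makes $w_a$ continuous on $\mathbb R$. The equation $w_a'+\lambda w_a=\rho_a$ then makes it $C^{p-1}$. Since $w_a(t+1)=z_aw_a(t)$, it is a nonzero multiple of $\Phi_\mu$ with $\mu=\log z_a$, and $\Phi_\mu'(s_1)/\Phi_\mu(s_1)=-\lambda$.

This quotient is strictly increasing in real $\mu$. Indeed, it is the mean of $(\log Q)'(s_1-j)$ over $-p\le j\le0$, with weights proportional to $e^{\mu j}Q(s_1-j)$. That sequence is nondecreasing in $j$, because $Q$ is log-concave, and it is not constant. So at most one $c_a$ is nonzero. Since $\Phi_\mu(0)>0$ and $w(0)=0$, we get $w=0$. This proves the claim.

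The maximal minors of $W$ therefore have no common zero. By Bézout's identity and Cramer's rule, $W$ has a left inverse with real polynomial entries. Substitute $\zeta=R=(I+A)^{-1}$, which is a contraction. The matrix $W(R)$ maps the coefficients of $v$ to $v(0)$ and the vectors $Rr(s)$. These coefficients are thus $O(\|v(0)\|+\|r\|_{S_t})$.

The same bound follows for the values $Av(s)=r(s)-v'(s)$. Sampling is injective on splines, by the argument for $\zeta=0$, so the bound also holds for $Av$ on all of $[0,p]$. This proves (c).

**Proof of (d).** Let the pair be neutral, and put $b=B_p(s_1)/p!$. On the unit mesh, take
$$X=\mathbb C,\qquad A=-i\omega,\qquad v=\Phi_\mu,\qquad\mu=i\omega+b(i\omega)^{p+1},$$
with $\omega>0$ small. By (5), $|v(t)|\asymp e^{t\operatorname{Re}\mu}$ and
$$r/v=(i\omega)^{p+1}\big(b-B_p(\{t\})/p!\big)+O(\omega^{p+2}).$$
The leading term vanishes on $S_t$. For $n=\lceil1/\omega\rceil$, we get $\int_0^n|r|\gtrsim\omega^p$ and $\|r\|_{S_t^+}\lesssim\omega^{p+1}$. So (8) fails as $\omega\to0$.

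If the pair is exceptional, then $\alpha:=\operatorname{Re}\mu=|b|\omega^{p+1}>0$. For $n=\lceil\alpha^{-1}\log(1/\omega)\rceil$,
$$\max|v|\gtrsim1/\omega,\qquad |v(0)|+\|r\|_{S_t^+}\lesssim1+\omega^{p+2}e^{\alpha n}/\alpha\lesssim1 .$$
So (7) and (9) fail. After rescaling to $T=1$, the quadratic loss of this $v$ for zero data is $O(\log(1/\omega))$, so it does not control $v$ either. ∎
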